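# Thinking Outside The Box: Confidence Sets As Small As The Best Union Of Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

The most familiar confidence set for a random vector is a box, with one interval per coordinate. The smallest box of a given probability can be learned from few samples, but in dimension $d$ the known efficient algorithms lose a factor in volume that is at least exponential in $d$. We show that this loss can be removed if the output need not be a box. For an arbitrary distribution and any fixed coverage slack, we find in polynomial time a set whose volume is at most $1+\varepsilon$ times that of the best box, with no assumption on its side lengths. The same guarantee holds against unions of $k$ boxes, in time quasi-polynomial in $k$. The main tool is an efficiently learnable autoregressive model that no product distribution can substantially outperform on more than a small fraction of the data. It also lets us match the log loss of the best mixture of $k$ product distributions on $[m]^d$ to within $\varepsilon$, on arbitrary data, in time $(dm)^{O(\log(k/\varepsilon))}$.

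## 1 Introduction

A prediction is more useful when it comes with a region that is likely to contain the truth. When the output is a vector, such as a forecast path or a panel of measurements, this region is usually a box. For multimodal data it may be a union of boxes, such as a set of leaves of a decision tree. At a given coverage, a smaller region is more informative.

We study the cost of finding a small one, in the formulation of Gao, Shan, Srinivas and Vijayaraghavan [1]. We receive samples from an arbitrary distribution $P$ on $\mathbb R^d$ and must output a set $S$ with $P(S)\ge\delta$. Its volume is compared with that of the smallest set of mass $\delta+\gamma$ in a reference class. The set $S$ may have any shape, provided membership is easy to test.

Efficient approximations are known for balls [1] and for well-conditioned ellipsoids [2]. Boxes are named in [2] among the natural classes that become algorithmically difficult in high dimension, and to our knowledge no polynomial-time algorithm was known to achieve even a volume ratio of $2^{o(d)}$ for them. Treating the coordinates separately fails because different coordinates discard different points. Enclosing a box in an ellipsoid costs an exponential factor. Moreover, the $d$ unknown side lengths may differ by arbitrary amounts.

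In this paper, we first fit an autoregressive model to $P$ and represent each point by the sequence of predictions that the model makes along it. For every box, almost all of its data points then either have very high model density or lie close together in this representation. Points of the first kind are cheap to cover. Points of the second kind lie in a neighborhood of a single sample point, and on that neighborhood the box behaves like a low-degree polynomial. This gives three results, each for arbitrary $P$.

- In time polynomial in $d$ and $1/\gamma$, we obtain a volume ratio against boxes that does not depend on $d$ (Theorem 2).
- We obtain ratio $1+\varepsilon$ against unions of $k$ boxes, in time polynomial in $d$ with an exponent polylogarithmic in $k/(\varepsilon\gamma)$ (Theorem 3). For disjoint unions the exponent is logarithmic. Its dependence on $k$ and $\gamma$ is then optimal unless sparse parities with noise are easier than believed.
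- We match the log loss of the best mixture of $k$ product distributions, with an exponent logarithmic in $k/\varepsilon$ (Theorem 4).

## 2 Related Work

Minimum volume sets have a long statistical history [3, 4]. Empirical minimization over a VC class is sample efficient but generally intractable. Level sets of a nonparametric density estimate [5] are easy to compute, but they need smoothness and exponentially many samples.

The closest work is [1, 2]. For fixed $\delta$ and $\gamma$, the volume ratio in [1] is $\exp(d^{1/2+o(1)})$, against balls and against unions of a constant number of balls. Against ellipsoids of condition number $\beta$, the ratio in [2] is $(4\beta)^{O(\tau d)}$ when the miscoverage may grow by a factor $O(1/\tau)$. Well-conditioned convex sets are handled there by approximating them with ellipsoids. If the output must be a cube and there is no slack, approximating its side within a constant below $2$ is NP-hard [6].

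On the Boolean cube, a union of boxes is a DNF formula. De, Diakonikolas and Servedio [7] find a small set covering most satisfying assignments of a DNF in quasi-polynomial time, assuming that the data are uniform on those assignments. Like them, we first find a coarse envelope and then learn inside it.

For data drawn from a mixture of $k$ binary product distributions, the algorithms of [8] and [9] have exponents $O(k^3)$ and $O(k^2)$. The exponent improves to $O(\log k)$ for mixtures of subcubes [9]. Piecewise polynomials give a quasi-polynomial algorithm for mixtures of spherical Gaussians [10]. These results assume that the model is correct.

We use several existing techniques. The updates in Algorithm 1 are those of multicalibration and outcome indistinguishability [11, 12], with kernel tests as in [13]. Our distance between a model and a product distribution is a discrete Hellinger process [14]. Controlling products by elementary symmetric polynomials comes from pseudorandomness [15], and we need the sharp inequality of Tao [16]. Linear programming over one-sided polynomial approximations is used in reliable learning [17]. Our treatment of overlapping boxes adapts Bazzi [18] and Razborov [19], together with a reduction of Blais, O'Donnell and Wimmer [20].

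## 3 Algorithm: Calibrate, Trim And Refine

Throughout, $d\ge2$, $\varepsilon,\gamma\in(0,1/2]$ and $0<\delta<1-\gamma$. All implied constants are absolute. Running times include the number of samples and count elementary operations on real numbers.

**Definition 1 (Benchmark).** A box is a product of $d$ compact intervals. $\mathrm{OPT}_k$ is the infimum of $\mathrm{vol}(C)$ over unions $C$ of at most $k$ boxes with $P(C)\ge\delta+\gamma$. $\mathrm{OPT}^{\rm disj}_k$ is the same infimum for boxes with disjoint interiors.

The first step works on a finite grid $[m]^d$ with $m\ge2$. Let $\Delta$ be the set of probability vectors on $[m]$ whose entries are all at least $1/(2dm)$. A *model* is a distribution $q(x)=\prod_i q_i(x_i\mid x_{<i})$ whose conditionals lie in $\Delta$.

**Definition 2 (Profile).** The profile of $x$ is $u(x)=(u_1(x),\dots,u_d(x))\in\mathbb R^{dm}$, where $u_{i,c}(x)=\sqrt{q_i(c\mid x_{<i})}$. For a product distribution $p=\prod_i p_i$, put $v_{i,c}=\sqrt{p_i(c)}$ and
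$$H_p(x)=\|u(x)-v\|^2 .$$

The *features* of coordinate $j$ are the functions $u_{j,c}(x)$ and $1[x_j=c]/(u_{j,c}(x)\sqrt{2dm})$ for $c\in[m]$. They take values in $[0,1]$. A *monomial* is a product of features, possibly empty, and its degree is the number of factors. For a function $\phi$ of $x_{\le i}$, a bandwidth $\lambda$ and a center $z$, define
$$\phi^\circ(x)=\phi(x_{\le i})-\sum_c q_i(c\mid x_{<i})\,\phi(x_{<i},c),\qquad \kappa_{i,\lambda,z}(x)=\exp\Big(-\lambda\sum_{j\le i}\|u_j(x)-z_j\|^2\Big).$$
The kernel $\kappa_{i,\lambda,z}$ depends only on $x_{<i}$. We use the bandwidths
$$\Lambda=\{2^{-j}:2\le j\le\lceil\log_2d\rceil+2\}\cup\{\lambda_0\},$$
where $\lambda_0$ is an absolute constant fixed in Appendix A. Let $P'$ be obtained from $P$ by replacing each coordinate independently, with probability $1/(2d)$, by a uniform symbol.

> **Algorithm 1: Locally calibrated model**
>
> Parameter: an integer $D\ge1$. Set $\alpha=(dm)^{-C_2D}$ for a large constant $C_2$.
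>
> For $i=1,\dots,d$, start with $q_i$ uniform and repeat:
>
> 1. Draw $\lceil\alpha^{-3}\rceil$ fresh points from $P'$. Use their current profiles, up to coordinate $i$, as centers.
> 2. From $\lceil\alpha^{-5}\rceil$ fresh points, estimate $\mathbb E_{P'}[\kappa_{i,\lambda,z}\phi^\circ]$ for each center $z$, each $\lambda\in\Lambda$, and each monomial $\phi$ of degree at most $2D+2$ in coordinates $1,\dots,i$.
> 3. If all estimates are below $3\alpha^2/8$ in absolute value, go to the next $i$. Otherwise take one that is not, let $\pm$ be its sign, and update by Euclidean projection:
> $$q_i(\cdot\mid x_{<i})\leftarrow\mathrm{Proj}_\Delta\Big(q_i(\cdot\mid x_{<i})\pm\tfrac{\alpha^2}{4m}\,\kappa_{i,\lambda,z}(x)\,\phi(x_{<i},\cdot)\Big).$$

The model is stored as its list of updates. Replaying them lets us evaluate $q$ and $u$ and sample from $q$.

The second algorithm discards the points of lowest model density and then refines the result by a linear program. The constant $C_1$ is that of Theorem 1.

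> **Algorithm 2: Confidence set**
>
> Parameters: $\eta$, $D$, $D'$.
>
> 1. **Grid.** Draw $m-1=\Theta(d^3\eta^{-1}\log(d/\eta))$ points and cut each axis at their coordinates into $m$ half-open intervals, adding arbitrary cuts in case of ties. Let $Z$ be the union of the cutting hyperplanes. Identify the cells with $[m]^d$.
> 2. **Trim.** Run Algorithm 1 on the cell distribution. Put $\bar q=q(\text{cell})/\mathrm{vol}(\text{cell})$, which is $0$ on unbounded cells. Let $\theta\in[0,\infty]$ be the largest value for which $S_0=Z\cup\{\bar q\ge\theta\}$ contains at least a $\delta+\gamma/2$ fraction of $\Theta(\gamma^{-2})$ fresh points. If $\theta\in\{0,\infty\}$, return $S_0$.
> 3. **Neighborhoods.** Set $K=e^{C_1D}$, $R=50\log K$, $G=\{\bar q\ge\theta/K\}$ and $T=\{\bar q>K^2\theta\}$. For each of $\lceil\eta^{-2}\rceil$ fresh points $x'\sim P$, form the neighborhood $\{x:\|u(x)-u(x')\|^2\le4R\}$. Let $\mathcal F$ be the linear span of $1_T$, $1[\bar q\ge\theta]$, and all products of $1_G$, at most three neighborhood indicators, and a function of at most $D'$ grid coordinates.
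> 4. **Refine.** Draw $(d/\eta)^{\Theta(D')}$ points from each of $P$ and $q$. Over $f\in\mathcal F$, minimize the $q$-sample mean of $f/\bar q$, read as $0$ off $G$. Require $f\ge0$ on the $q$-sample, and require the $P$-sample mean of $1_Z+1_{Z^c}\min(f,1)$ to be at least $\delta+0.3\gamma$. Let $\bar f$ be the solution clipped to $[0,1]$.
> 5. **Round.** Let $\pi(x)\in[0,1]$ be the relative position of $x_1$ in its grid interval. Among the sets
> $$Z\cup\{x\in G:(\pi(x)+s)\bmod 1<\bar f(x)\},\qquad s\in[0,1),$$
> return one that contains the most of $\Theta(\gamma^{-2})$ fresh points.

## 4 Theoretical Analysis

We first analyze Algorithm 1, then the level set $S_0$, and then the final output. We end with the application to mixtures. All proofs are in the Appendix.

### 4.1 Analysis of Algorithm 1

If the data were drawn from $q$, then $p/q$ would rarely be large, and it would decay exponentially in $H_p$. The next result says that both properties hold under the true distribution.

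**Theorem 1 (Algorithm 1 guarantees).** There is a constant $C_1\ge1$ with the following property. For any distribution $P$ on $[m]^d$, with probability at least $0.99$, Algorithm 1 stops in time $(dm)^{O(D)}$ and its output satisfies
$$P\Big(\log\frac{p(x)}{q(x)}+\frac{H_p(x)}4>C_1tb\Big)\le e^{-b}\,t^{-b/4}$$
simultaneously for all product distributions $p$, all integers $1\le b\le D$ and all $t\ge1$.

**Remark 1.** The bound involves neither $d$ nor $m$. It does not say that $q$ is close to $P$, which would be impossible with this many samples.

### 4.2 Analysis of the Level Set

**Theorem 2 (Dimension-free ratio).** Let $s\ge1$ be an integer, $D=4s$ and $\eta=\gamma/(100k)$. For any $P$ on $\mathbb R^d$, with probability at least $0.9$, Steps 1 and 2 of Algorithm 2 take time $(dk/\gamma)^{O(s)}$, we have $P(S_0)\ge\delta$, and
$$\mathrm{vol}(S_0)\le\exp\big(O(s(k/\gamma)^{1/s})\big)\cdot\mathrm{OPT}_k .$$
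With an extra factor $\sqrt d$, the same bound holds against unions of $k$ bodies of the form $\{x:\sum_i|x_i-c_i|^r/w_i^r\le1\}$, for any $c\in\mathbb R^d$, $r\ge1$ and $w_i>0$.

**Remark 2.** For fixed $s$ the running time is polynomial in $d$, $k$ and $1/\gamma$. For fixed $\gamma$, the last statement gives ratio $O(\sqrt d)$ against axis-aligned ellipsoids of any condition number. The ratio in [1] for the special case of balls is $\exp(d^{1/2+o(1)})$.

### 4.3 Analysis of Algorithm 2

We now give the main result.

**Theorem 3 (Approximation scheme).** Let $\eta=\varepsilon\gamma/(100k)$, $D=\lceil\log(1/\eta)\rceil$ and $D'=C_3D^3$ for a large integer constant $C_3$. For any $P$ on $\mathbb R^d$, with probability at least $0.9$, Algorithm 2 takes time
$$\big(dk/(\varepsilon\gamma)\big)^{O(\log^3(k/(\varepsilon\gamma)))}$$
and returns a set $S$ with
$$P(S)\ge\delta\qquad\text{and}\qquad\mathrm{vol}(S)\le(1+2\varepsilon)\,\mathrm{OPT}_k .$$
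Membership in $S$ can be tested within the same time. With $D'=C_3D$, the same conclusion holds for $\mathrm{OPT}_k^{\rm disj}$, and the exponent is $O(\log(k/(\varepsilon\gamma)))$.

Some growth of the exponent appears to be unavoidable. In the *$t$-sparse noisy parity problem*, one must distinguish the uniform distribution on $\{0,1\}^d$ from the distribution with relative density $1+\frac12(-1)^{\sum_{i\in J}x_i}$, for an unknown set $J$ of size $t\ge2$. The known algorithms take time $d^{\Omega(t)}$; see [22].

**Proposition 1.** Suppose that an algorithm achieves ratio $1.1$ against $\mathrm{OPT}^{\rm disj}_k$ with probability $0.9$, with running time and membership time at most $\mathcal T$, in one of these cases:

1. $k=1$, $\delta=1.4\cdot2^{-t}$ and $\gamma=0.1\cdot2^{-t}$;
2. $k=2^{t-1}$, $\delta=0.7$ and $\gamma=0.05$.

Then the $t$-sparse noisy parity problem can be solved in time $O(4^td\,\mathcal T)$.

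### 4.4 Mixtures of Product Distributions

**Theorem 4 (Log loss on arbitrary data).** Let $\mathcal M_k$ be the set of mixtures of $k$ product distributions on $[m]^d$. There is an algorithm that, for any $P$ on $[m]^d$ and with probability at least $0.9$, takes time $(dm)^{O(\log(k/\varepsilon))}$ and outputs a distribution $\hat q$ with
$$\mathrm{KL}(P\,\|\,\hat q)\le\min_{p\in\mathcal M_k}\mathrm{KL}(P\,\|\,p)+\varepsilon .$$
Within the same expected time, one can sample from $\hat q$ and evaluate it up to its normalizing constant.

**Remark 3.** For fixed $\varepsilon$, this lowers the exponent $O(k^2)$ of [9] to $O(\log k)$ even when $P\in\mathcal M_k$. Unlike in [8, 9], the output is not itself a mixture. The $d^{\Omega(\sqrt k)}$ statistical query lower bound of [9] concerns accuracies exponentially small in $\sqrt k$, so the two results are consistent.

## Conclusion

For arbitrary data and fixed slack, one can match the volume of the best box up to $1+\varepsilon$ in polynomial time, and that of the best union of polynomially many boxes in quasi-polynomial time. The constants in our exponents are large, and we make no claim of practicality. We do not know whether the exponent for overlapping boxes can be made logarithmic, whether it must depend on $\varepsilon$, or whether similar results hold for rotated boxes.

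# Appendix

## A Supporting Results for Theorem 1

We first show that testing at sample points gives calibration around every center.

**Lemma 1.** With probability at least $0.99$, Algorithm 1 stops in time $(dm)^{O(D)}$ and
$$|\mathbb E_{P'}[\kappa_{i,\lambda,z}\,\phi^\circ]|\le\alpha\tag{1}$$
for all $i$, all $\lambda\in\Lambda$, all $z\in\mathbb R^{dm}$, and all monomials $\phi$ of degree at most $2D+2$ in coordinates $1,\dots,i$.

*Proof.* Condition on the history before a round. There are $\alpha^{-O(1)}$ estimates, each the mean of a variable in $[-1,1]$. By Hoeffding's inequality, all are accurate to $\alpha^2/8$, except with probability $\alpha^{-O(1)}e^{-1/(128\alpha)}$.

*Number of rounds.* The true conditional $P'_i(\cdot\mid x_{<i})$ lies in $\Delta$. Write $\kappa=\kappa_{i,\lambda,z}$. Then
$$\mathbb E_{P'}[\kappa\phi^\circ]=\mathbb E_{P'}\langle P'_i-q_i,\ \kappa\,\phi(x_{<i},\cdot)\rangle .$$
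When an update is made, this quantity has the estimated sign and absolute value at least $\alpha^2/4$. Projection does not increase the distance to a point of $\Delta$, and $\|\kappa\phi(x_{<i},\cdot)\|^2\le m$. Hence $\mathbb E_{P'}\|P'_i-q_i\|^2$ drops by at least
$$2\cdot\frac{\alpha^2}{4m}\cdot\frac{\alpha^2}4-\frac{\alpha^4}{16m}=\frac{\alpha^4}{16m}.$$
It starts at most at $2$, so there are at most $32m\alpha^{-4}$ updates per coordinate.

*All centers.* Fix $\lambda$ and $\phi$, and write $c(z)=\mathbb E_{P'}[\kappa_{i,\lambda,z}\phi^\circ]$. The Gaussian kernel is positive semidefinite and equals $1$ on the diagonal. Cauchy–Schwarz in its feature space gives, for every $z$ and independent $x,x'\sim P'$,
$$c(z)^2\le\mathbb E\big[\phi^\circ(x)\phi^\circ(x')\,\kappa_{i,\lambda,u(x')}(x)\big]\le\mathbb E\,|c(u(x'))| .$$
Suppose that (1) fails for some $z$. Since $|c|\le1$, a random center has $|c|\ge\alpha^2/2$ with probability at least $\alpha^2/2$. Except with probability $e^{-1/(2\alpha)}$, the round draws such a center and makes an update.

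A union bound over the rounds finishes the proof when $C_2$ is large. Later coordinates do not alter $q_1,\dots,q_i$, so (1) persists. ∎

Let $\sigma_\ell(y)$ be the $\ell$-th elementary symmetric polynomial of $y\in\mathbb R^n$, with $\sigma_0=1$ and $\sigma_\ell=0$ for $\ell>n$. Put $s_\ell=\sigma_\ell/\binom n\ell$. Tao [16] proved that for all real $y$ and $1\le b<\ell\le n$,
$$|s_\ell|^{1/\ell}\le O\big(\sqrt{\ell/b}\,\big)\max\big(|s_b|^{1/b},\,|s_{b+1}|^{1/(b+1)}\big).$$
We use this in the following form.

**Lemma 2.** There is a constant $C_0\ge1$ such that, if $t\ge1$, $b\ge1$ and $\sum_{\ell\le b+1}\sigma_\ell(y)^2\le t^{2b}$, then
$$|\sigma_\ell(y)|\le\big(C_0t\sqrt{b/\ell}\,\big)^\ell\quad\text{for all }\ell>b,\qquad\text{and}\qquad\prod_i(1+y_i)\le e^{2C_0^2t^2b}.$$

*Proof.* Both $|\sigma_b|^{1/b}$ and $|\sigma_{b+1}|^{1/(b+1)}$ are at most $t$. The first claim follows from Tao's inequality and $(n/\ell)^\ell\le\binom n\ell\le(en/\ell)^\ell$.

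For the second, write the product as $\sum_\ell\sigma_\ell$. The terms with $\ell\le b$ total at most $(b+1)t^b\le e^{tb}$. Each later term is at most $2^{-\ell}(4C_0^2t^2b/\ell)^{\ell/2}\le2^{-\ell}e^{C_0^2t^2b}$. ∎

Set $\rho_0=4eC_0$ and $\lambda_0=\rho_0^2+\rho_0$. Fix a product distribution $p$, and write $H=H_p=\sum_iH_i$ with $H_i=\|u_i-v_i\|^2\in[0,2]$. Define
$$\xi_i=\frac{v_{i,x_i}}{u_{i,x_i}}-1,\qquad\chi_i=\xi_i+\frac{H_i}2=\frac{v_{i,x_i}}{u_{i,x_i}}-\langle u_i,v_i\rangle .$$
Both are at least $-1$, and $\sqrt{p/q}=\prod_i(1+\xi_i)$. Under $q$, conditionally on $x_{<i}$,
$$\mathbb E\,\xi_i=-H_i/2,\qquad\mathbb E\,\xi_i^2=H_i,\qquad\mathbb E\,\chi_i=0,\qquad\mathbb E\,\chi_i^2\le H_i .\tag{2}$$

**Lemma 3.** Let $(y,\lambda)$ be $(\rho_0\xi,\lambda_0)$, or $(2^{-j/2}\chi,\,2^{-j})$ with $2\le j\le\lceil\log_2d\rceil+2$. Put
$$\Phi=e^{-\lambda H}\sum_{\ell=0}^{b+1}\sigma_\ell(y)^2 .$$
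Then $\mathbb E_q\Phi\le1$ for every $b\ge1$. If (1) holds and $b\le D$, then $\mathbb E_P\Phi\le4$.

*Proof.* Let $w_i=(\sigma_\ell(y_1,\dots,y_i))_{\ell=0}^{b+1}$. Then $w_i=w_{i-1}+y_iw'_{i-1}$, where $w'$ is $w$ shifted by one place with its last entry dropped. In particular $\|w'\|\le\|w\|$. Expanding the square and using (2) gives
$$\mathbb E_q\big[\|w_i\|^2\mid x_{<i}\big]\le(1+\lambda H_i)\|w_{i-1}\|^2 .$$
Hence $\Phi_i=\kappa_{i,\lambda,v}\|w_i\|^2$ satisfies $\mathbb E_q[\Phi_i\mid x_{<i}]\le\Phi_{i-1}$ at every prefix. As $\Phi_0=1$ and $\Phi_d=\Phi$, the first claim follows.

The same pointwise inequality gives
$$\mathbb E_{P'}\Phi_i\le\mathbb E_{P'}\Phi_{i-1}+\mathbb E_{P'}\big[\kappa_{i,\lambda,v}\,(\|w_i\|^2)^\circ\big].$$
Each $\xi_j$ and $\chi_j$ is an affine combination of features, with absolute coefficients summing to at most $(dm)^2$. So $\|w_i\|^2$ is a combination of monomials of degree at most $2D+2$, with absolute coefficients summing to $(dm)^{O(D)}$. By (1), the last term is at most $1/d$ when $C_2$ is large. Thus $\mathbb E_{P'}\Phi\le2$. Finally, $\Phi\ge0$ and $P'\ge(1-\frac1{2d})^dP\ge P/2$. ∎

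## B Proof of Theorem 1

Assume (1), and fix $p$, $b$ and $t$. We start with a scalar inequality. For $\chi\ge-1$, $h\in[0,1]$ and $0<\rho\le1/2$,
$$1+\chi-h\le(1+\chi/2)^2(1-h/2)\le(1+\rho\chi)^{1/\rho}e^{-h/2}.$$
The first step holds because $\frac h2(1+\chi/2)^2\le h+\chi^2/4$. The second follows from Bernoulli's inequality. Taking $h=H_i/2$ and multiplying over $i$, we get
$$\log\frac pq\le\frac2\rho\log\prod_i(1+\rho\chi_i)-\frac H2 .\tag{3}$$

For $2\le j\le\lceil\log_2d\rceil+2$, put $t_j=12(2^jt)^{1/8}$. Let $\mathcal E_j$ be the event that
$$H\le2^jb\qquad\text{and}\qquad\sum_{\ell\le b+1}\sigma_\ell(2^{-j/2}\chi)^2>t_j^{2b}.$$
Lemma 3 and Markov's inequality give $P(\mathcal E_j)\le4e^bt_j^{-2b}$. Therefore
$$\sum_jP(\mathcal E_j)\le18\,(e/144)^b\,t^{-b/4}\le e^{-b}t^{-b/4}.$$

Take $x$ outside all these events, and let $j\ge2$ be the least index with $H(x)\le2^jb$. This index is in range because $H\le2d$, and it satisfies $2^j\le4+2H/b$. Apply Lemma 2 and then (3) with $\rho=2^{-j/2}$. By Young's inequality,
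$$\log\frac pq\le576\,C_0^2\,b\,t^{1/4}2^{3j/4}-\frac H2\le\frac{2^jb}8+O(tb)-\frac H2\le C_1tb-\frac H4 .\qquad∎$$

## C Proof of Theorem 2

We use three events, each of probability at least $0.99$.

- The interior of every grid interval has marginal mass at most $\eta/d^3$. This follows from the $\epsilon$-net theorem for intervals.
- The conclusion of Theorem 1 holds for the cell distribution.
- The empirical masses in Step 2 are accurate to $\gamma/20$ at all thresholds. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

Since $Z$ has volume zero and $\int\bar q\le1$, we obtain
$$P(S_0)\ge\delta+0.45\gamma,\qquad\mathrm{vol}(S_0)\le1/\theta,\tag{4}$$
$$P(Z\cup\{\bar q\ge\theta'\})\ge\delta+0.55\gamma\ \Longrightarrow\ \theta\ge\theta'.\tag{5}$$

For a box $B$, let $B^-$ be the union of the cells whose closures lie in $B$. This is a product of bounded grid ranges, which we call a *grid box*. A point of $B\setminus(B^-\cup Z)$ has a coordinate in an open grid interval that contains an endpoint of the corresponding side of $B$. Hence
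$$P(B\setminus(B^-\cup Z))\le2\eta.\tag{6}$$
If $B^-$ is nonempty, the uniform distribution on it induces a product distribution $p$ on cells, and $p/q=1/(\mathrm{vol}(B^-)\,\bar q)$ on $B^-$.

Let $C$ be a union of $k$ boxes with $P(C)\ge\delta+\gamma$. Apply Theorem 1 to each box with $b=4s$ and $t=(20k/\gamma)^{1/s}$. Outside a set of mass $2k\eta+\gamma/20$, every point of $C$ lies in $Z$ or has $\bar q\ge e^{-C_1tb}/\mathrm{vol}(C)$. Now (5) and (4) give $\mathrm{vol}(S_0)\le e^{C_1tb}\,\mathrm{vol}(C)$.

For the last statement, consider a body $B=\{x:\|x-c\|_*\le1\}$, where $\|y\|_*^r=\sum_i|y_i/w_i|^r$. Let $B'$ be its dilation about $c$ by $1+1/d$, so that $\mathrm{vol}(B')\le e\,\mathrm{vol}(B)$. On axis $i$, discard the open grid intervals that contain $c_i\pm w_i$. Also discard those inside $[c_i-w_i,c_i+w_i]$ that are longer than $w_i/d^2$. At most $2d^2+2$ intervals are discarded per axis, so the total mass lost is at most $4\eta$. The cell of every remaining point of $B\setminus Z$ lies in $B'$.

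Put $a=d/r$. The density proportional to $\exp(-a\|x-c\|_*^r/(1+1/d)^r)$ is a product density. On $B'$ it is at least
$$\frac{(a/e)^a}{\Gamma(1+a)\,\mathrm{vol}(B')}=\Omega\Big(\frac1{\sqrt d\ \mathrm{vol}(B)}\Big).$$
Let $p$ be its cell distribution and repeat the argument for boxes. ∎

## D Supporting Results for Theorem 3

The first lemma says that a sample point can stand in for an unknown product distribution.

**Lemma 4.** Fix $q$, $R>0$, $\eta\le1/(100k)$ and at most $k$ product distributions. Form the neighborhoods as in Step 3. With probability at least $0.99$, each of these distributions $p$ with $P(H_p\le R)\ge\eta$ has a neighborhood $W$ such that
$$\{H_p\le R\}\subseteq W\subseteq\{H_p\le9R\}.$$

*Proof.* Except with probability $ke^{-1/\eta}\le0.01$, each such $p$ has a sampled point $x'$ with $H_p(x')\le R$. Apply the triangle inequality. ∎

The next lemma concerns the model distribution only.

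**Lemma 5.** Let $p$ be a product distribution. Let $A_i\subseteq[m]$, $\mu=\sum_ip_i(A_i)$ and $N(x)=\#\{i:x_i\in A_i\}$. For $s\ge0$,
$$\mathbb E_q\big[e^{sN};\,H_p\le9R\big]\le e^{(e^s-1)(2\mu+18R)},\qquad\mathbb E_q\big[\sqrt{p/q}\,;\,H_p>R\big]\le e^{-R/2}.$$

*Proof.* Conditioning on one coordinate at a time gives
$$\mathbb E_q\exp\Big(sN-(e^s-1)\sum_iq_i(A_i\mid x_{<i})\Big)\le1.$$
The first bound follows because $q_i(A_i\mid x_{<i})\le2p_i(A_i)+2H_i$. In the same way, (2) gives $\mathbb E_q[\sqrt{p/q}\,e^{H_p/2}]\le1$, which implies the second. ∎

Say that a function has *order* $r$ if it is a sum of functions that each depend on at most $r$ coordinates. We use the following consequence of Håstad's switching lemma, due to Linial, Mansour and Nisan and to Mansour [21, Chapter 4]. A DNF with at most $k$ terms has Fourier weight at most $\beta$ above degree $O(\log(k/\beta)\log(1/\beta))$, for $0<\beta\le1/2$.

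**Lemma 6.** Let $p$ be a product distribution on $[m]^d$ and $0<\zeta\le1/2$. Let $F$ be the indicator of the complement of a union of at most $k$ product sets. There are a function $g$ of order $r=O(\log^2(k/\zeta))$ and sets $A_i\subseteq[m]$ such that, in the notation of Lemma 5,
$$\|g-F\|_{L^2(p)}\le\zeta,\qquad\mu\le k\log(4k/\zeta^2),\qquad|g(x)|\le(1+2\mu+2N(x))^r\quad\text{for all }x.$$

*Proof.* Remove the product sets of probability below $\zeta^2/(4k)$. This changes $F$ by at most $\zeta/2$ in $L^2(p)$, and we keep the name $F$. Let $A_i$ consist of the symbols excluded in coordinate $i$ by some remaining set. For each remaining set, the exclusion probabilities sum over $i$ to at most $\log(4k/\zeta^2)$. This gives the bound on $\mu$.

For $J\subseteq[d]$ and every $x\in[m]^d$, define the Efron–Stein component
$$F_J(x)=\int F\ d\Big(\bigotimes_{i\in J}(\delta_{x_i}-p_i)\otimes\bigotimes_{i\notin J}p_i\Big),$$
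where $\delta_c$ is a point mass. Let $g=\sum_{|J|\le r}F_J$, with $r$ even.

The function $F$ does not distinguish between symbols outside $A_i$, so we may merge them. After merging, $\delta_{x_i}-p_i$ has $\ell_1$ norm $2p_i(A_i)$ if $x_i\notin A_i$, and at most $2$ otherwise. The value $|F_J(x)|$ is at most the product of these norms over $i\in J$. Their sum over all $i$ is at most $2\mu+2N(x)$, which proves the pointwise bound.

To bound the error, draw $x^0,x^1\sim p$ independently and put $F'(y)=F(x_1^{y_1},\dots,x_d^{y_d})$ for $y\in\{0,1\}^d$. Then $1-F'$ is a DNF with at most $k$ terms. Two $\rho$-correlated strings select the same draw in each coordinate with probability $(1+\rho)/2$, and independent draws otherwise. Computing the noise stability in two ways gives
$$\mathbb E\sum_I\rho^{|I|}\widehat{F'}(I)^2=\sum_J\Big(\frac{1+\rho}2\Big)^{|J|}\|F_J\|^2_{L^2(p)} .$$
Comparing coefficients of $\rho$,
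$$\mathbb E\sum_{|I|>r/2}\widehat{F'}(I)^2=\sum_J\Pr\big[\mathrm{Bin}(|J|,\tfrac12)>\tfrac r2\big]\,\|F_J\|_{L^2(p)}^2\ge\tfrac12\|F-g\|_{L^2(p)}^2 .$$
For a suitable $r=O(\log^2(k/\zeta))$, the left side is at most $\zeta^2/8$. Hence $\|F-g\|_{L^2(p)}\le\zeta/2$. ∎

## E Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* We exhibit a good solution of the linear program and then account for sampling and rounding. Condition on Steps 1 and 2, and assume the three events of Appendix C.

Choose at most $k$ nonempty grid boxes $B_j$ whose union has the least volume $V$ subject to
$$P\Big(Z\cup\bigcup_jB_j\Big)\ge\delta+\gamma-2k\eta.$$
In the disjoint case, require them to be disjoint. By (6), $V$ is at most the relevant optimum. If $V=0$, then (5) gives $\theta=\infty$ and the output is $Z$, which suffices. So assume $V>0$.

Let $p^j$ be the cell distribution of the uniform law on $B_j$, and write $H^j=H_{p^j}$. By Theorem 1 with $b=D$ and $t=1$, all but mass $\eta$ of $B_j$ satisfies
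$$-\log\big(\mathrm{vol}(B_j)\,\bar q\big)+H^j/4\le\log K.\tag{7}$$
Thus (5) gives $\theta\ge1/(KV)$. If $\theta=\infty$ we are again done. Otherwise put $U=1/\theta$, and note that
$$U\le KV,\qquad K\ge1/\eta\ge100k/\varepsilon,\qquad\log K=O(D).$$

**Claim.** With probability at least $0.99$ over Step 3, there is $f^*\in\mathcal F$ with $0\le f^*\le(d/\eta)^{O(D')}$ such that
$$P(Z\cup\{f^*\ge1\})\ge\delta+0.45\gamma,\qquad\int f^*\le(1+\varepsilon)V+2U/K^2 .\tag{8}$$

If $V\ge U$, take $f^*=1[\bar q\ge\theta]$ and use (4). From now on let $V<U$.

*Localization.* A point of $B_j$ satisfying (7) lies in $G$. If it is not in $T$, then $\mathrm{vol}(B_j)\,\bar q\le K^2$, so $H^j\le12\log K\le R$. Discard the boxes with $P(H^j\le R)<\eta$. Let $C$ be the union of the remaining boxes, and let $W_j$ be their neighborhoods from Lemma 4. Then
$$P\Big(Z\cup T\cup\bigcup_j(B_j\cap W_j\cap G)\Big)\ge\delta+\gamma-4k\eta.$$
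For the coverage in (8), it therefore suffices that $f^*\ge1$ on $T$ and on each $B_j\cap W_j\cap G$.

Let $\nu$ be Lebesgue measure on $G$ divided by $U$. As measures on cells, $\nu\le Kq$ everywhere and $\nu\le p^j$ on $B_j$. Also $\nu(T)\le K^{-2}$. Below, $\|\cdot\|_s$ denotes the $L^s(q)$ norm.

*One box.* Let $N_j(x)$ count the coordinates in which $x$ violates $B_j$. For an even integer $n$ to be chosen, put
$$a_j=1_{W_j}\cdot\frac{(N_j-1)(N_j-2)\cdots(N_j-n)}{n!},\qquad\omega_j=a_j-1_{B_j\cap W_j}.$$
The fraction has order $n$. It equals $1$ when $N_j=0$, vanishes when $1\le N_j\le n$, and otherwise lies in $[0,\min(2^{N_j},d^n)]$. So $\omega_j\ge0$, and Lemma 5 with $\mu=0$ gives
$$\|\omega_j\|_8^8\le2^{-n}\,\mathbb E_q\big[2^{9N_j};\,H^j\le9R\big]\le2^{-n}e^{O(R)}.\tag{9}$$

*Disjoint boxes.* Take $f^*=1_T+1_G\sum_ja_j$. Choose $n=O(D)$ so that $\|\omega_j\|_8\le K^{-4}$. Then
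$$\int f^*d\nu\le K^{-2}+V/U+kK^{-3}\le V/U+2K^{-2},$$
which proves (8).

*Overlapping boxes.* Let $F_j$ be the indicator of the complement of the remaining boxes that precede $B_j$. Then $1_C=\sum_j1_{B_j}F_j$. Apply Lemma 6 to $F_j$ and $p^j$ with $\zeta=K^{-10}$. This gives $g_j$ of order $r=O(D^2)$, with an associated count $N$ and sum $\mu$.

Put $M=1+\mu+R=e^{O(D)}$. Lemma 5 gives $\mathbb E_q[e^{N/M};W_j]\le e^{36}$, so $\|1_{W_j}N\|_{8r}=O(rM)$. By the pointwise bound in Lemma 6,
$$\|1_{W_j}g_j\|_8\le Y\quad\text{for all }j,\qquad\text{where }1\le Y=e^{O(D^3)}.$$
By (9), we can choose $n=O(D^3)$ so that $\|\omega_j\|_8\le\zeta/(K(3kY)^2)$. Define
$$g=\sum_ja_jg_j,\qquad f^*=1_T+1_G\Big[(1+\varepsilon)g^2+(1+1/\varepsilon)(1-g)^2\sum_ja_j\Big].$$
This function is nonnegative, lies in $\mathcal F$ when $C_3$ is large, and is at most $(d/\eta)^{O(D')}$. On $B_j\cap W_j\cap G$ we have $a_j=1$. There $f^*\ge1$, since $(1+\varepsilon)g^2+(1+1/\varepsilon)(1-g)^2\ge1$ for every real $g$.

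To bound its integral, write
$$g-1_C=\sum_j\Big[\omega_jg_j+1_{B_j\cap W_j}(g_j-F_j)-1_{B_j\setminus W_j}F_j\Big].$$
Each of the three terms has $L^2(\nu)$ norm at most $\zeta$:

- The first has norm at most $\sqrt K\,\|\omega_j\|_4\,\|1_{W_j}g_j\|_4\le\zeta$.
- For the second, use Lemma 6 and $\nu\le p^j$ on $B_j$.
- For the third, $\nu\le\sqrt{Kq\,p^j}$ on $B_j$. So Lemma 5 gives $\nu(B_j\setminus W_j)\le\sqrt Ke^{-R/2}\le\zeta^2$.

Hence $\|g-1_C\|_{L^2(\nu)}\le3k\zeta$. Also $\|a_j\|_8\le2$, so $\|1-g\|_4\le3kY$. It follows that
$$\int a_j(1-g)^2d\nu\le\int_{B_j}(1_C-g)^2d\nu+K\|\omega_j\|_2\|1-g\|_4^2\le(3k\zeta)^2+\zeta\le2\zeta .$$
Altogether,
$$\int f^*d\nu\le K^{-2}+(1+\varepsilon)\big(\sqrt{V/U}+3k\zeta\big)^2+\frac{4k\zeta}{\varepsilon}\le(1+\varepsilon)\frac VU+2K^{-2}.$$
This proves the claim.

*Sampling.* The space $\mathcal F$ has dimension $(d/\eta)^{O(D')}$, which bounds the pseudo-dimension of its clipped members. For $f\in\mathcal F$, clipped or not, we have $\int f=\mathbb E_q[f/\bar q]$, and $1/\bar q\le KU$ on $G$. Apply uniform convergence to the clipped functions and Hoeffding's inequality to $f^*$. With probability at least $0.99$, the samples in Step 4 estimate the integrals of all these functions to within $U/K^2$, and their coverages to within $\gamma/20$.

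On this event $f^*$ is feasible. Clipping a feasible $f$ does not increase its objective, because $f\ge0$ on the $q$-sample. It also does not decrease its empirical coverage. Therefore
$$\int\bar f\le(1+\varepsilon)V+4U/K^2\le(1+2\varepsilon)V,\qquad\mathbb E_P[1_Z+1_{Z^c}\bar f]\ge\delta+\gamma/4 .$$

*Rounding.* Every set in Step 5 contains exactly a fraction $\bar f$ of each cell of $G$, so its volume is $\int\bar f$. Its coverage, averaged over a uniform $s$, is $\mathbb E_P[1_Z+1_{Z^c}\bar f]$.

Each point is covered for an arc of values of $s$ on the circle. The family therefore has bounded VC dimension, and the best $s$ on a sample can be found by sorting. With probability at least $0.99$, the chosen set has coverage within $\gamma/10$ of the best, and so at least $\delta$. Every step, and the membership test, takes time $(d/\eta)^{O(D')}$. ∎

*Proof of Proposition 1.* Map each sample $x\in\{0,1\}^d$ to $(x+y)/2$, with $y$ uniform on $[0,1]^d$, and run the algorithm to obtain $S$. Under the uniform distribution, $P(S)=\mathrm{vol}(S\cap[0,1]^d)$.

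Under the parity distribution, each even assignment to $J$ gives a box of volume $2^{-t}$ and mass $1.5\cdot2^{-t}$. There are $2^{t-1}$ such boxes, and their interiors are disjoint. So with probability $0.9$, the difference $P(S)-\mathrm{vol}(S\cap[0,1]^d)$ is at least $0.3\cdot2^{-t}$ in the first case and at least $0.15$ in the second. This gap can be detected with $O(4^t)$ membership tests. ∎

## F Proof of Theorem 4

Let $\eta=c(\varepsilon/k)^2$ for a small constant $c$, and set
$$b=\max(12,\lceil\log(1/\eta)\rceil),\qquad R=4(C_1+1)b,\qquad D=\lceil9\lambda_0R\rceil .$$
Run Algorithm 1 with this $D$, and form the neighborhoods of Step 3 with this $R$. Let $p^*=\sum_jw_jp^j$ be a best mixture. Assume (1), and the conclusion of Lemma 4 for $p^1,\dots,p^k$.

*One component.* Fix $p=p^j$, with $\xi$ and $H$ as in Appendix A. Let $W_j$ be its neighborhood, or the empty set if $P(H\le R)<\eta$. Truncate the expansion $\sqrt{p/q}=\sum_\ell\sigma_\ell(\xi)$ to
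$$Q_j=\sum_{\ell\le D}\sigma_\ell(\xi).$$
The first part of Lemma 3 gives $\|1_{W_j}\sigma_\ell(\xi)\|_{L^2(q)}\le e^{D/2}\rho_0^{-\ell}$ for every $\ell$. These bounds sum over $\ell>D$ to at most $\eta$. Since $\|\sqrt{p/q}\|_{L^2(q)}=1$,
$$\mathbb E_q[1_{W_j}Q_j^2]\le(1+\eta)^2.\tag{10}$$

We next show that, outside a set of $P$-mass $3\eta$,
$$p/q\le(1+\eta)\big(\eta+1_{W_j}Q_j^2\big).\tag{11}$$
We exclude three events, each of mass at most $\eta$:

- The event $\log(p/q)+H/4>C_1b$, by Theorem 1.
- The event $H\le R$, in the case that $W_j$ is empty.
- The event that $H\le R$ and $\sum_{\ell\le D+1}\sigma_\ell(\rho_0\xi)^2>e^{2D}$. By Lemma 3, its mass is at most $4e^{\lambda_0R-2D}\le\eta$.

At a remaining point with $H>R$, we have $p/q\le e^{-b}\le\eta$. A remaining point with $H\le R$ lies in $W_j$, and Lemma 2 with $t=e$ gives $|\sigma_\ell(\xi)|\le4^{-\ell}$ for $\ell>D$. There $p/q\le(|Q_j|+\eta)^2\le(1+\eta)(Q_j^2+\eta)$. This proves (11).

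*The mixture.* Put $f^*=\eta+\sum_jw_j1_{W_j}Q_j^2$. By (10), $\mathbb E_qf^*\le1+4\eta$. By (11), $p^*\le(1+\eta)qf^*$ outside a set of mass $3k\eta$.

On that set, $\log(p^*/(qf^*))\le\log(1/\eta)+\max_j\log_+(p^j/q)$. Theorem 1 with $b=12$ gives $\mathbb E_P\log_+^2(p^j/q)=O(1)$ for each $j$. So Cauchy–Schwarz yields
$$\mathbb E_P\log\frac{p^*}{qf^*}\le\eta+3k\eta\log(1/\eta)+O(k\sqrt\eta)=O(k\sqrt\eta).\tag{12}$$

*The convex program.* Let $\psi(x)$ be the vector of all monomials of degree at most $D$. Consider the functions
$$f=\eta+\sum_W1_W\,\psi^\top X_W\psi,\qquad X_W\succeq0,\qquad\sum_W\operatorname{tr}X_W\le(dm)^{C_4D},$$
where $W$ ranges over the neighborhoods. For a large constant $C_4$, the coefficient bound in the proof of Lemma 3 shows that this class contains $f^*$.

The number of parameters is $(dm)^{O(D)}$. The same bound holds for $f$, for $|\log f|$, and for their Lipschitz constants in the parameters. By a net argument and Hoeffding's inequality, $(dm)^{O(D)}$ samples estimate $\mathbb E_P\log f$ and $\mathbb E_qf$ uniformly to within $\eta$, with probability at least $0.99$.

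Maximize the estimate of $\mathbb E_P\log f$ to within $\eta$, subject to the estimate of $\mathbb E_qf$ being at most $1+5\eta$. This is a convex program, and $f^*$ is feasible. Let $\hat f$ be the solution, and output $\hat q=q\hat f/\mathbb E_q\hat f$. By (12),
$$\mathrm{KL}(P\|\hat q)-\mathrm{KL}(P\|p^*)=\mathbb E_P\log\frac{p^*}{q\hat f}+\log\mathbb E_q\hat f\le O(k\sqrt\eta)+9\eta\le\varepsilon$$
when $c$ is small. Since $\eta\le\hat f\le(dm)^{O(D)}$, rejection sampling from $q$ produces a sample of $\hat q$ in expected time $(dm)^{O(D)}$. Finally, $D=O(\log(k/\varepsilon))$. ∎
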